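# THE MINIMAX SIGNAL-TO-INTERFERENCE RATIO FOR A SOURCE OF DIMENSION BELOW ONE IN NOISELESS ICA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The signal-to-interference ratio (SIR) of FastICA normally grows in proportion to the data length $N$, with binary sources as a known exception. This paper determines the best possible growth for sources lying between the binary and the continuous case. The model is noiseless, the number of sources is fixed, and the interfering sources have finite moments of all orders. The wanted source has an unknown bounded distribution whose support is covered by $O(\varepsilon^{-\delta})$ intervals of length $\varepsilon$, where $0<\delta<1$. If the interferers have bounded densities, the best worst-case SIR has the exact order

$$N^{4/\delta-3}/(\ln N)^{2/\delta-2}.$$

One separator, built from ranks and sample spacings, attains this order for every $\delta$. No separator can improve even the logarithmic factor. If one interferer is binary, the best worst-case order, given a good initialization, falls to $N^{1/\delta}$.

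## 1. INTRODUCTION

Independent component analysis (ICA) recovers independent signals from their linear mixtures. Tichavský, Koldovský and Oja [1] analyzed the accuracy of its best-known algorithm, FastICA [2]. For a source $s$ and a smooth nonlinearity $\varphi$, centered so that $\mathrm E\varphi(s)=0$, each interference gain of the one-unit version has asymptotic variance $V/N$, where

$$V=\frac{\beta-\mu^2}{(\mu-\rho)^2},\qquad \mu=\mathrm E[s\varphi(s)],\quad \rho=\mathrm E[\varphi'(s)],\quad \beta=\mathrm E[\varphi^2(s)]. \tag{1}$$

On the centering, see [3]. The authors of [1] observed that $V=0$ for a BPSK source, which takes the values $\pm1$ with equal probability. They also proposed Smart FastICA, which compares candidate separators by their estimated SIR.

For regular densities, later algorithms attain the Cramér–Rao bound [4, 5], so the SIR remains of order $N$. Faster convergence was studied by Amari [6], and there are special methods for discrete [7] and bounded [8] sources. Recent work on location and regression adapts to irregular unknown distributions [9, 10, 11]. For example, [10] is optimal up to logarithms for mixtures of symmetric log-concave densities with a common center.

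Here the source has no density and need not have atoms. Only the size of its support is restricted. We find the minimax SIR up to a constant factor, which to our knowledge is not in the published literature.

Several ingredients are borrowed. Rank scores come from regression [12] and have been used in ICA [13], as have spacings [14]. Counting close pairs is a standard way to measure dimension [15]. Selection by estimated accuracy is the principle of Smart FastICA. The lower bound randomizes the fine structure of a distribution, as in [10], and uses the truncated second moment method [16].

## 2. DATA MODEL AND THE METHOD

The data matrix is $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is an unknown invertible $d\times d$ matrix and $d\ge2$ is fixed. The columns $\mathbf s(1),\dots,\mathbf s(N)$ of $\mathbf S$ are independent copies of $(s_1,\dots,s_d)^T$. The sources $s_k$ are independent, with zero mean and unit variance.

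### 2.1. The sources

Let $0<\delta<1$ and $B\ge3$. The law of the wanted source $s_1$ belongs to the class $\mathcal F(\delta,B)$ if $|s_1|\le B$ and, for each $0<\varepsilon\le1$, its support can be covered by at most $B\varepsilon^{-\delta}$ closed intervals of length $\varepsilon$.

The laws of the interferers $s_2,\dots,s_d$ are fixed. Throughout the paper they have finite moments of all orders.

### 2.2. The rank–spacing separator

Let $\mathbf Z=\hat{\mathbf C}^{-1/2}(\mathbf X-\bar{\mathbf X})$ be the whitened data, where $\hat{\mathbf C}$ is the sample covariance matrix. For a unit vector $\mathbf w$, put $\mathbf y=\mathbf Z^T\mathbf w$ and

$$r_i=\frac1{N-1}\sum_{j}\operatorname{sign}(y_i-y_j),\qquad \mathbf t(\mathbf w)=(\mathbf I-\mathbf{ww}^T)\mathbf{Zr}/N, \tag{2}$$

with $\operatorname{sign}0=0$. The equation $\mathbf t(\mathbf w)=\mathbf 0$ is the fixed point equation of one-unit FastICA, with centered ranks in place of the nonlinearity.

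Sort the entries of $\mathbf y$. Let $D(\mathbf w)$ be the $m$-th smallest of the $N-1$ gaps between neighbors, where $m=2\lceil\ln N\rceil$. The criterion is

$$J(\mathbf w)=\big(\|\mathbf t(\mathbf w)\|+N^{-1/2}\big)\,D(\mathbf w). \tag{3}$$

The *rank–spacing separator* makes any measurable choice of $\hat{\mathbf w}$ with $J(\hat{\mathbf w})\le2\inf J$ and returns the demixing vector $\hat{\mathbf C}^{-1/2}\hat{\mathbf w}$. A zero infimum is attained, since $D$ is continuous. If $\hat{\mathbf C}$ is singular, the output is arbitrary.

### 2.3. Measure of the separation quality

A separator is any measurable rule that computes a nonzero demixing vector $\mathbf v$ from $\mathbf X$. Its normalized gain vector is $\mathbf g=\mathbf A^T\mathbf v/\|\mathbf A^T\mathbf v\|$. We use

$$\mathrm{ISR}=\mathrm E\sum_{\ell\ge2}g_\ell^2,\qquad \mathrm{SIR}=\frac{\mathrm E\,g_1^2}{\mathrm{ISR}}=\frac1{\mathrm{ISR}}-1 .$$

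This is the SIR of [1], with the gain vector scaled to unit length.

## 3. ANALYSIS

Positive constants $c,C$, and the meaning of "large $N$", may depend on $d,\delta,B$ and the laws of the interferers. Put

$$\varepsilon_N=\Big(\frac{\ln N}{N^2}\Big)^{1/\delta},\qquad b_N=\varepsilon_N^{1-\delta}=\frac{N^2\varepsilon_N}{\ln N},\qquad\text{so that}\qquad \frac{b_N^2}{N}=\frac{(\ln N)^{2/\delta-2}}{N^{4/\delta-3}} .$$

**Proposition 1.** *Assume that $s_2,\dots,s_d$ have bounded densities. The following statements hold for large $N$.*

*(i) The rank–spacing separator has $\mathrm{ISR}\le Cb_N^2/N$ for every $\mathbf A$ and every law in $\mathcal F(\delta,B)$.*

*(ii) Every separator has $\mathrm{ISR}\ge cb_N^2/N$ for some $\mathbf A$ and some symmetric atomless law in $\mathcal F(\delta,B)$. This holds even if the separator knows $\delta$, $B$ and the laws of the interferers.*

*(iii) If a law in $\mathcal F(\delta,B)$ also satisfies $\mathrm P(s_1\in I)\le B|I|^\delta$ for all intervals $I$, the rank–spacing separator has $\mathrm{ISR}\le C\varepsilon_N^2$.*

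Proof: See Section 5.

The assumption on the interferers cannot be dropped. In the next statement, a good initialization is expressed by requiring $\mathbf A$ to be close to $\mathbf I$.

**Proposition 2.** *There is $c_0>0$ such that the following statements hold for large $N$, with $\mathbf A$ restricted by $\|\mathbf A-\mathbf I\|\le c_0$.*

*(i) Without any density assumption, some separator has $\mathrm{ISR}\le CN^{-1/\delta}$ for all such $\mathbf A$ and all laws in $\mathcal F(\delta,B)$.*

*(ii) If $s_2$ is BPSK, every separator has $\mathrm{ISR}\ge cN^{-1/\delta}$ for some such $\mathbf A$ and some law in $\mathcal F(\delta,B)$.*

Proof: See Section 6.

Three comments relate these results to (1).

(1) No fixed smooth nonlinearity with $\mu\ne\rho$ gives $V=0$ for an atomless source. Indeed, $\beta=\mu^2$ forces $\varphi(x)=\mu x$ on the support. The support has no isolated points, so $\varphi'=\mu$ there, and $\rho=\mu$. The mechanism found in [1] for BPSK therefore needs atoms.

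(2) The rank–spacing separator exploits the denominator of (1). For the rank nonlinearity and an output density $f$, one has $\rho=2\int f^2$, which becomes unbounded as the interference vanishes. Up to a known factor, $D$ serves as an estimate of $1/\rho$, and $J$ as an estimate of the error.

(3) The least favorable sources in both propositions are slightly perturbed BPSK signals. The perturbation depends on $N$, so the lower bounds concern the worst case. Proposition 1(iii) shows that particular sources can be much easier.

## 4. EXAMPLE

Let $\delta=\ln2/\ln3$, and take $B$ large enough that the standardized middle-thirds Cantor law satisfies Proposition 1(iii). The orders below have rounded exponents.

| Wanted source | Interferers | Separator | Order of SIR |
|---|---|---|---|
| Cantor law | Laplace | one-unit FastICA, as given by (1) | $N$ |
| worst in $\mathcal F(\delta,B)$ | BPSK | best, with good initialization | $N^{1.58}$ |
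| worst in $\mathcal F(\delta,B)$ | Laplace | best, attained by (3) | $N^{3.34}/(\ln N)^{1.17}$ |
| Cantor law | Laplace | rank–spacing | at least $N^{6.34}/(\ln N)^{3.17}$ |

These are statistical results for the noiseless model. We do not claim a fast method for minimizing (3).

## 5. APPENDIX – PROOF OF PROPOSITION 1

Steps A–D prove (i) and (iii), and steps E–H prove (ii). Write $\boldsymbol\Delta=\mathbf s(1)-\mathbf s(2)$ and $p=4/\delta$.

### A. The rank score in source coordinates

Let $\mathbf R$ be the sample covariance matrix of $\mathbf S$. For unit $\mathbf g$, define

$$\hat{\mathbf T}(\mathbf g)=\frac1{N(N-1)}\sum_{i<j}(\mathbf s(i)-\mathbf s(j))\operatorname{sign}\big(\mathbf g^T(\mathbf s(i)-\mathbf s(j))\big).$$

Its mean is $\mathbf T(\mathbf g)=\frac12\mathrm E[\boldsymbol\Delta\operatorname{sign}(\mathbf g^T\boldsymbol\Delta)]$. Put

$$\Lambda=1+\sqrt N\Big(\|\mathbf R-\mathbf I\|+\sup_{\mathbf g}\|\hat{\mathbf T}(\mathbf g)-\mathbf T(\mathbf g)\|\Big).$$

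Every moment of $\Lambda$ is bounded, uniformly in $N$ and over $\mathcal F(\delta,B)$. To see this, we use the following maximal inequality [17, Theorems 2.6.7 and 2.14.1]. For a VC-subgraph class and $q\ge2$, the supremum of the normalized empirical process has $L^q$ norm at most a constant times the $L^q$ norm of the envelope. The constant depends only on $q$ and the VC index.

The functions $\Delta_\ell\operatorname{sign}(\mathbf g^T\boldsymbol\Delta)$ form such a class, with envelope $|\Delta_\ell|$. By Hoeffding's representation, $\hat{\mathbf T}$ is an average, over permutations, of means of $\lfloor N/2\rfloor$ independent terms. Jensen's inequality transfers the bound to $\hat{\mathbf T}$. For $\mathbf R$, the usual moment bounds for sample means suffice.

Suppose that $\|\mathbf R-\mathbf I\|\le1/2$. Then $\mathbf Z=\mathbf O\mathbf R^{-1/2}(\mathbf S-\bar{\mathbf S})$ with $\mathbf O$ orthogonal. The direction with gain vector $\mathbf g$ is $\mathbf w=\mathbf O\mathbf R^{1/2}\mathbf g/\kappa$, where $\kappa=(\mathbf g^T\mathbf{Rg})^{1/2}\in[1/2,2]$. Substitution in (2) gives

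$$\mathbf t(\mathbf w)=\mathbf O\mathbf R^{-1/2}\big(\hat{\mathbf T}-\mathbf{Rg}\,\mathbf g^T\hat{\mathbf T}/\kappa^2\big). \tag{4}$$

Here $|\mathbf g^T\hat{\mathbf T}|/\kappa=|\mathbf y^T\mathbf r|/N\le1$. Hence, for $\ell\ge2$,

$$|T_\ell(\mathbf g)|\le C\big(\|\mathbf t(\mathbf w)\|+|g_\ell|+\Lambda N^{-1/2}\big). \tag{5}$$

Let $\mathbf w_*$ correspond to the first coordinate vector $\mathbf g=\mathbf e_1$. The first entry of the bracket in (4) is then zero, and the others are $\hat T_\ell-R_{\ell1}\hat T_1/R_{11}$. Since $T_\ell(\mathbf e_1)=0$ for $\ell\ge2$,

$$\|\mathbf t(\mathbf w_*)\|\le C\Lambda N^{-1/2}. \tag{6}$$

### B. The rank score controls the output density

For $\mathbf g\ne\pm\mathbf e_1$, let $H(\mathbf g)$ be the essential supremum of the density of $\mathbf g^T\boldsymbol\Delta$, when that density exists.

**Lemma 1.** *Let $\ell\ge2$ and $g_\ell\ne0$. Put $U=\sum_{k\ne\ell}g_k\Delta_k$ and $Q=\sup_x\mathrm P(x\le U\le x+|g_\ell|)$. Then $|T_\ell(\mathbf g)|\ge cQ$. If $s_\ell$ has a bounded density, then also $|g_\ell|H(\mathbf g)\le CQ$.*

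Proof: Write $U=Y-Y'$ with $Y,Y'$ independent and identically distributed. Partition the line into half-open cells of length $|g_\ell|$, and let $p_j$ be their probabilities under the law of $Y$. On the event $x\le U\le x+|g_\ell|$, the difference of the two cell indices takes at most three values. By the Cauchy–Schwarz inequality,

$$Q\le3\sum_jp_j^2\le3\,\mathrm P(|U|<|g_\ell|).$$

Since $U$ is symmetric and independent of $\Delta_\ell$,

$$2\operatorname{sign}(g_\ell)T_\ell(\mathbf g)\ge\mathrm E\big[|\Delta_\ell|\,1\{|U|<|g_\ell\Delta_\ell|\}\big]\ge\mathrm P(|\Delta_\ell|\ge1)\,Q/3 .$$

The last probability is positive because $\mathrm E\Delta_\ell^2=2$.

If $s_\ell$ has a bounded density, the density $\psi$ of $\Delta_\ell$ satisfies $\psi(x)\le C\,\mathrm P(|s_\ell|\ge|x|/2)\le C/(1+x^2)$. The density of $\mathbf g^T\boldsymbol\Delta$ at $x$ is therefore

$$\frac1{|g_\ell|}\mathrm E\,\psi\Big(\frac{x-U}{g_\ell}\Big)\le\frac Q{|g_\ell|}\sum_{j\in\mathbb Z}\sup_{[j,j+1]}\psi\le\frac{CQ}{|g_\ell|}.\qquad\blacksquare$$

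### C. Behaviour of the spacings

Let $D_0(\mathbf g)=\kappa D(\mathbf w)$ be the $m$-th smallest gap among the entries of $\mathbf S^T\mathbf g$.

**Lemma 2.** *With probability $1-O(N^{-p})$, the following holds for all unit $\mathbf g\ne\pm\mathbf e_1$ and all $u\in[N^{-p},1]$: if $D_0(\mathbf g)\le u$, then $uH(\mathbf g)\ge c\ln N/N^2$.*

Proof: Rounding $u$ up, it suffices to treat the $O(\ln N)$ values $u=2^jN^{-p}\le2$, $j\ge0$. Put $P_{\mathbf g}(u)=\mathrm P(|\mathbf g^T\boldsymbol\Delta|\le u)$ and $k=m/2$. Take a net of the sphere with mesh $N^{-p-1}/2$ and at most $(6N^{p+1})^d$ points. With probability $1-O(N^{-p})$, all $\|\mathbf s(i)\|\le N$.

On this event, suppose that $D_0(\mathbf g)\le u$ and $P_{\mathbf g}(3u)\le c_1\ln N/N^2$. The $m$ small gaps contain $k$ disjoint pairs of samples. For the nearest net point $\mathbf g'$, each of these pairs satisfies $|\mathbf g'^T(\mathbf s(i)-\mathbf s(j))|\le2u$. Moreover, for large $N$,

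$$P_{\mathbf g'}(2u)\le P_{\mathbf g}(3u)+\mathrm P(\|\boldsymbol\Delta\|>2N)\le2c_1\ln N/N^2. \tag{7}$$

Disjoint pairs are independent. For a fixed net point obeying (7), and $c_1<1/3$, the probability of $k$ such pairs is thus at most

$$(c_1\ln N)^k/k!\le(3c_1)^{\ln N}.$$

For small $c_1$, the sum over net points and values of $u$ is $O(N^{-p})$. Outside these events, $D_0(\mathbf g)\le u$ implies $c_1\ln N/N^2<P_{\mathbf g}(3u)\le6uH(\mathbf g)$. ∎

**Lemma 3.** *For a sufficiently large constant $K$, we have $D_0(\mathbf e_1)\le K\varepsilon_N$ with probability $1-O(N^{-p})$.*

Proof: Cover the support of $s_1$ by at most $M=BK^{-\delta}N^2/\ln N$ disjoint intervals of length at most $K\varepsilon_N$. Call a sample a *repeat* if its interval was visited earlier. It suffices to find $m$ repeats.

Call an interval *heavy* if its probability is at least $1/(2M)$. The heavy intervals have total probability at least $1/2$. So, except with probability $\exp(-cN)$, at least $N/5$ of the first $\lfloor N/2\rfloor$ samples fall into them.

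If fewer than $m$ of those samples are repeats, they occupy at least $N/6$ heavy intervals, of total probability at least $N/(12M)$. The number of later samples in these intervals is conditionally binomial, with mean

$$a\ge N^2/(24M)=K^\delta\ln N/(24B).$$

By Chernoff's bound, it is at least $a/2$ except with probability $\exp(-a/8)$. All these samples are repeats, so a large $K$ gives the claim. ∎

### D. Upper bounds on the ISR

Consider the event on which the conclusions of Lemmas 2 and 3 hold and $\Lambda\le\min(N^{1/4},b_N^{-1/2})$. The last threshold exceeds a positive power of $N$. By step A, the complement has probability $O(N^{-p})$, which is $O(\varepsilon_N^2)$ and $O(b_N^2/N)$. We may therefore work on this event.

By (6) and Lemma 3, $J(\hat{\mathbf w})\le2J(\mathbf w_*)\le C_1\Lambda\varepsilon_N/\sqrt N$ for a constant $C_1\ge1$. Put $\zeta=\|\mathbf t(\hat{\mathbf w})\|+N^{-1/2}$, which lies in $[N^{-1/2},2]$. The gain vector $\mathbf g$ of $\hat{\mathbf w}$ satisfies

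$$D_0(\mathbf g)\le u:=\frac{2C_1\Lambda\varepsilon_N}{\zeta\sqrt N},\qquad N^{-p}\le u\le1 .$$

If $\mathbf g=\pm\mathbf e_1$, there is no interference. Otherwise Lemma 2 gives

$$\frac1{H(\mathbf g)}\le\frac{C\Lambda b_N}{\zeta\sqrt N}. \tag{8}$$

Combining Lemma 1, (5) and (8), we get for each $\ell\ge2$

$$|g_\ell|\le\frac{C\Lambda b_N}{\zeta\sqrt N}\big(\zeta+\Lambda N^{-1/2}+|g_\ell|\big)\le\frac{C\Lambda^2b_N}{\sqrt N}+C\Lambda b_N|g_\ell| .$$

Since $\Lambda b_N\le b_N^{1/2}\to0$, the last term can be absorbed on the left. Thus $|g_\ell|\le C\Lambda^2b_N/\sqrt N$, and the bound on $\mathrm E\Lambda^4$ proves (i).

In particular, $|g_1|\ge1/2$ on our event. Under the assumption of (iii), the quantity $Q$ in Lemma 1 is at most $B|g_\ell/g_1|^\delta$. Hence $H(\mathbf g)\le C|g_\ell|^{\delta-1}$. Now (8) gives $|g_\ell|\le C\Lambda^{1/(1-\delta)}\varepsilon_N$, which proves (iii).

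### E. Reduction of the lower bound to a test

Let $\chi$ be a BPSK variable, $\xi$ an independent bounded variable, and $b>0$. We use the source and the mixtures

$$s_1=\chi(1+b\xi)/\sigma,\qquad x_1=\sigma s_1+b\theta s_2,\qquad x_k=s_k\quad(k\ge2), \tag{9}$$

where $\sigma^2=\mathrm E(1+b\xi)^2$. In both applications, $b\xi$ and $b\theta$ tend uniformly to zero. Thus $\mathbf A\to\mathbf I$, and for large $N$ we have $\sigma\in[1/2,2]$ and $|s_1|\le3$.

Put $z=\chi s_2$ and $y=\xi+\theta z$, so that $x_1=\chi(1+by)$. The matrix $\mathbf X$ can be generated from the pairs $(y_i,z_i)$, $i\le N$, by a randomization that depends neither on $\theta$ nor on the law of $\xi$.

**Lemma 4.** *Let $b\tau\le1$. Consider two priors on $\theta$ and the law of $\xi$, whose ranges of $\theta$ are at distance at least $\tau$. If the resulting laws of $(y_i,z_i)_{i\le N}$ have total variation distance at most $1/2$, then every separator has $\mathrm{ISR}\ge b^2\tau^2/128$ for some parameter value.*

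Proof: The gain vector is proportional to $(v_1\sigma,\ v_1b\theta+v_2,\dots)$. If $v_1=0$, the loss $1-g_1^2$ equals 1, and we set $\hat\theta=0$. Otherwise set $\hat\theta=-v_2/(bv_1)$. The loss is then at least $x^2/(1+x^2)$, where $x=b(\theta-\hat\theta)/\sigma$.

The two error probabilities of any test between the priors sum to at least $1/2$. So under one prior, $|\hat\theta-\theta|\ge\tau/2$ with probability at least $1/4$. On that event the loss is at least $b^2\tau^2/32$. ∎

We shall also use the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over products, and its square root bounds the total variation distance.

### F. A least favorable prior

Let $\eta>0$ be a small constant. Put $M=\lceil N^2/(\eta\ln N)\rceil$ and define $b$ by $b^\delta M^{1-\delta}=1/12$. Then $b$ has the order of $b_N$.

Let $\nu$ be the uniform measure on the Cantor set in $[0,1]$ with two pieces of ratio $2^{-1/\delta}$. For $t\le1$, its support is covered by at most $2t^{-\delta}$ intervals of length $t$. Independent $\gamma,\gamma'\sim\nu$ separate at a geometrically distributed level of the construction, so

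$$\mathrm E\ln(1/|\gamma-\gamma'|)<\infty. \tag{10}$$

Draw independently $\alpha_1,\dots,\alpha_M$ with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and $\lambda_1,\dots,\lambda_M$ uniform on $[0,1]$. Given these parameters, let

$$\xi=\alpha_j+\lambda_j\gamma/M,$$

where the *label* $j$ is uniform on $\{1,\dots,M\}$ and $\gamma\sim\nu$ is independent of it.

The source (9) is symmetric and almost surely atomless. Its support lies in two intervals of length $6b$. It consists of $2M$ copies of the Cantor set, each scaled by at most $2b/M$. The number of intervals of length $\varepsilon\le1$ needed to cover it is therefore at most

- $2+12b/\varepsilon\le2+12b^\delta M^{1-\delta}\varepsilon^{-\delta}\le3\varepsilon^{-\delta}$, if $\varepsilon\ge2b/M$;
- $4M\big(2b/(M\varepsilon)\big)^\delta\le\varepsilon^{-\delta}$, if $\varepsilon<2b/M$.

So the source belongs to $\mathcal F(\delta,B)$.

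Put $\tau=1/(100\sqrt N)$. Independently of the source law, let $\theta$ be uniform on $[0,\tau]$ under the first prior and on $[2\tau,3\tau]$ under the second. Let $P_0$ be the law under which the pairs $(y_i,z_i)$ are independent with density $f(y)f_z(z)$, where $f_z$ is the bounded density of $z$.

We show that either prior gives a law within $0.18$ of $P_0$ in total variation. Lemma 4 then proves (ii).

### G. Approximation by a hidden matching

With probability $1-O(N^3/M^2)$, no label occurs three times among the $N$ samples. The labels that occur twice then define a matching $\mathcal M$ of the sample indices, with $n$ pairs. Order these pairs, and orient each of them, uniformly at random.

In a pair $e=(i,i')$, call $i$ the *leader* and $i'$ the *follower*, and put $\Gamma_e=\gamma_{i'}-\gamma_i$. Unmatched indices are also called leaders. Given $n$, the matching is a uniform list of disjoint ordered pairs. The $\Gamma_e$ are independent copies of $\gamma-\gamma'$, independent of that list.

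Let $\Omega$ be the event that no label occurs three times and

$$n\le n_0:=500\,\eta\ln N,\qquad \prod_{e\in\mathcal M}|\Gamma_e|^{-1}\le N^{1/8}. \tag{11}$$

The expected number of pairs with equal labels is at most $\frac12\eta\ln N$. Markov's inequality and (10) give $\mathrm P(\Omega)\ge0.997$ for small $\eta$ and large $N$.

A leader $i$ with label $j$, and its follower $i'$ if it has one, satisfy

$$y_i=\alpha_j+\lambda_j\gamma_i/M+\theta z_i,\qquad y_{i'}=y_i+\theta(z_{i'}-z_i)+\lambda_j\Gamma_e/M .$$

When no label occurs three times, modify the model by replacing the first equation with $y_i=\alpha_j$ and keeping the second. Given everything except the $\alpha_j$, this shifts at most $N$ independent variables with density $f$. Since $\int((\sqrt f)')^2=\pi^2/4$, the expected conditional squared Hellinger distance is at most

$$N\,\frac{\pi^2}{2}\,(9\tau^2+M^{-2})<0.005 .$$

The modification thus changes the law by less than $0.08$ in total variation.

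Let $\mathcal G=\{(y,z):|y|\le1-N^{-1/8},\ |z|\le N^{1/8}\}$. Let $k_e$ be the density of $\lambda_j\Gamma_e/M$ given $\Gamma_e$. It is bounded by $M/|\Gamma_e|$ and vanishes outside $[-1/M,1/M]$. Define

$$q_e=1\{(y_i,z_i),(y_{i'},z_{i'})\in\mathcal G\}\ \frac{k_e\big(y_{i'}-y_i-\theta(z_{i'}-z_i)\big)}{f(y_{i'})} .$$

Write $\omega$ for $\theta$, the labels, $\mathcal M$ and the $\Gamma_e$. Given $\omega\in\Omega$, the product $\prod_eq_e$ is the $P_0$-density of the modified law, restricted to the event that all matched samples lie in $\mathcal G$.

That event has conditional probability $1-O(n_0N^{-1/8})$. Indeed, $\mathrm P(|z|>N^{1/8})\le N^{-1/4}$, and $|y_{i'}-y_i|\le N^{-3/8}$ whenever $|z_i|,|z_{i'}|\le N^{1/8}$. Hence

$$L=\mathrm E_\omega\Big[1_\Omega\prod_{e\in\mathcal M}q_e\Big]$$

satisfies $\mathrm E_0L\ge0.996$, and the modified law dominates the measure $L\,dP_0$. Step H proves

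$$\mathrm E_0L^2\le1+o(1). \tag{12}$$

It follows that $\mathrm E_0(L-1)^2\le0.01$ for large $N$. The modified law is therefore within $\mathrm E_0(1-L)_+\le0.1$ of $P_0$, which gives the required total of $0.18$.

### H. The second moment

For independent $\omega,\omega'$, we have $\mathrm E_0L^2=\mathrm E[1_\Omega1_{\Omega'}I]$, where

$$I=\mathrm E_0\Big[\prod_{e\in\mathcal M}q_e\prod_{e\in\mathcal M'}q'_e\Big].$$

Where $q_e\ne0$, the ratio $f(y_i)/f(y_{i'})$ lies in $[1/2,2]$. This gives two facts, valid for fixed values of the $z$'s.

(a) Integrating $q_e$ against $f(y)\,dy$ at either endpoint gives at most 2. At the follower it gives at most 1.

(b) At either endpoint, $q_e\le2M/(|\Gamma_e|f(y))$. Also, $1/f$ integrates to 2 against $f(y)\,dy$.

Assign to each $e\in\mathcal M'$ the following weight.

| Position of $e$ relative to $\mathcal M$ | Weight |
|---|---|
| neither endpoint is matched | $1$ |
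| exactly one endpoint is matched | $8$ |
| both are matched, but not to each other | $8\sqrt M/\lvert\Gamma'_e\rvert$ |
| the endpoints are matched to each other | $8M/\lvert\Gamma'_e\rvert$ |

Then $I$ is at most the product of the weights. To check this, factorize $I$ over the components of the union of the two matchings.

- An isolated edge contributes at most 1, by (a).
- A longer path with $k$ edges from $\mathcal M'$ has at most $2k+1$ edges. Integrating from one end gives at most $2^{2k+1}\le8^k$.
- In a cycle with $k$ edges from $\mathcal M'$, bound one of them, $e$, by (b). Integrate the remaining path toward the endpoint that carries $1/f$. This gives at most $2^{2k+1}M/|\Gamma'_e|$. The case $k=1$ is a common pair.

For a common pair there is a second bound. If $q_eq'_e\ne0$, then $|\theta-\theta'|\,|z_i-z_{i'}|\le2/M$. Since $f_z$ is bounded, this event has probability at most $C/(M|\theta-\theta'|)$. So the last weight may be replaced by

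$$\frac{C}{|\Gamma'_e|\,|\theta-\theta'|}. \tag{13}$$

Now condition on $\omega\in\Omega$, on $\Omega'$, and on $\theta'$, $n'$ and the list of the $\Gamma'_e$. Draw the pairs of $\mathcal M'$ one at a time. Each is uniform among the ordered pairs of at least $N/2$ unused indices. Given the earlier pairs, the last three cases of the table have probabilities at most

$$Cn_0/N,\qquad Cn_0^2/N^2,\qquad Cn_0/N^2,$$

with an absolute constant $C$.

If $|\theta-\theta'|\ge1/N$, use (13), $\sqrt M\le N$ and $|\Gamma'_e|^{-1}\le N^{1/8}$. Each weight then has conditional mean at most $1+Cn_0^2N^{-7/8}$. There are at most $n_0$ weights, so their product has mean at most $1+o(1)$.

The event $|\theta-\theta'|<1/N$ has probability at most $200/\sqrt N$. On it, use the original weights and take out the factors $|\Gamma'_e|^{-1}$, whose product is at most $N^{1/8}$ by (11). Since $n_0M/N^2\le1000$, each remaining weight has conditional mean at most an absolute constant $C_2>1$, for large $N$. This event contributes at most

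$$200\,N^{-3/8}C_2^{\,n_0}=200\,N^{-3/8+500\eta\ln C_2},$$

which tends to zero for small $\eta$. This proves (12) and completes the proof of Proposition 1. ∎

## 6. APPENDIX – PROOF OF PROPOSITION 2

### A. Upper bound

Let $c_0\le1/8$. Among vectors $\mathbf v$ with $\|\mathbf v-\mathbf e_1\|\le2c_0$, minimize $\|\mathbf t(\mathbf w)\|$ to within $N^{-1/2}$, where $\mathbf w=\hat{\mathbf C}^{1/2}\mathbf v/\|\hat{\mathbf C}^{1/2}\mathbf v\|$. This ball contains the exact solution $\mathbf A^{-T}\mathbf e_1$, and all its points satisfy $\|\mathbf A^T\mathbf v-\mathbf e_1\|\le4c_0$.

Let $h=|g_\ell|$ be the largest interference gain of the result. Then $h\le8c_0$, and we may assume $h>0$. The covering condition and the Cauchy–Schwarz inequality give $\mathrm P(|\Delta_1|\le h)\ge h^\delta/B$. By Chebyshev's inequality, $|\sum_{k\ne1,\ell}g_k\Delta_k|\le2\sqrt d\,h$ with probability at least $1/2$. Here $\mathbf g$ is held fixed, and the two events are independent. Hence $Q\ge ch^\delta$ in Lemma 1.

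The first part of that lemma, (5) and (6) use no densities. On the event $\Lambda\le N^{1/4}$, they give

$$ch^\delta\le C(\Lambda N^{-1/2}+h),$$

with constants independent of $c_0$. For small $c_0$, the term $Ch$ is absorbed on the left, so $h\le C(\Lambda N^{-1/2})^{1/\delta}$. The moment bounds for $\Lambda$ control both this expression and the complementary event, which proves (i).

### B. Lower bound

In (9), take $n=\lceil10\sqrt N\rceil$, $b=(8n)^{-1/\delta}$ and $\theta\in\{0,1\}$. Let $\xi$ be integer-valued with

$$\mathrm P(\xi=k)=n^{-1}\cos^2\big(\pi k/(2n)\big),\qquad|k|<n .$$

The support of $s_1$ has at most $4n$ points and lies in two intervals of length $4nb$. For $b\le\varepsilon\le1$, it is covered by at most $2+8nb/\varepsilon\le3\varepsilon^{-\delta}$ intervals of length $\varepsilon$. For $\varepsilon<b$, at most $4n\le\varepsilon^{-\delta}$ are needed. So the source belongs to $\mathcal F(\delta,B)$.

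Since $z=\pm1$, changing $\theta$ shifts $y$ by one lattice step. The squared Hellinger distance between the two laws of the $N$ observations is at most

$$N\cdot2n\cdot\frac1n\Big(\frac\pi{2n}\Big)^2<0.05 .$$

Lemma 4 with $\tau=1$ gives $\mathrm{ISR}\ge b^2/128\ge cN^{-1/\delta}$. ∎
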